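# Tight Jacobian–vector product complexity bounds for a class of conic-constrained difference-of-convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the number of first-order oracle calls needed to find an $(\epsilon_1,\epsilon_2,\epsilon_3)$-Karush-Kuhn-Tucker (KKT) point of a conic-constrained difference-of-convex problem, in the setting of Xu, Pong and Sze. The tolerances bound the stationarity residual, the complementarity gap, and the distance to the point where the concave part is linearized. The constraint Jacobian is accessed through products with vectors, the problem constants are bounded by a fixed, sufficiently large number, and the dimension is unrestricted. For $\epsilon_1^2\le\epsilon_2\le1$ and $\epsilon_1^3\le\epsilon_3\le\epsilon_1$, we show that the complexity is
$$\Theta\Big(\max\big\{\epsilon_1^{-3/2}(\epsilon_2\epsilon_3)^{-1/2},\ (\epsilon_1\epsilon_3)^{-1}\big\}\Big).$$
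The lower bound holds for all randomized algorithms, already with one linear second-order cone constraint. The upper bound is attained by a deterministic method that is given a bound on the problem constants and queries only strictly feasible points. In particular, the $O(\epsilon^{-3})$ guarantee of the smoothing moving balls approximation method for $(\epsilon,\epsilon,\epsilon^{3/2})$-KKT points can be improved to $O(\epsilon^{-11/4})$, and no further.

**Key words.** Conic constraints, difference-of-convex optimization, oracle complexity, lower bounds, feasible methods

**MSC codes.** 90C26, 90C30, 90C60

## 1. Introduction

Difference-of-convex (DC) objectives and conic constraints occur together when, for instance, a nonconvex sparsity regularizer is added to a second-order cone or semidefinite model. We are concerned with the first-order complexity of the following model, studied by Xu, Pong and Sze [15]:
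$$\min_{x\in\mathbb X}\ \psi(x):=f(x)+P_1(x)-P_2(x)\quad\text{s.t.}\quad G(x)\in\mathcal K.\tag{1.1}$$
Here $\mathbb X$ and $\mathbb Y$ are Euclidean spaces and $\mathcal K\subseteq\mathbb Y$. A lower bound is informative only if the problem constants do not grow as the tolerances shrink, so we bound all of them by one number $M\ge1$. Notation is explained in section 2.

**Assumption 1.1.** The data of (1.1) have the following properties.

(i) The cone $\mathcal K$ is closed, convex, pointed and solid, and $\mathcal B\subseteq B(0,M)$ is a compact base of $\mathcal K^\circ$. For each $\mu>0$ there is a convex $(M+M/\mu)$-smooth function $h_\mu$ with $\sigma_{\mathcal B}\le h_\mu\le\sigma_{\mathcal B}+M\mu$.

(ii) Both $f:\mathbb X\to\mathbb R$ and $G:\mathbb X\to\mathbb Y$ are $M$-smooth, and $P_1,P_2:\mathbb X\to\mathbb R$ are convex.

(iii) A point $x^0$ with $\sigma_{\mathcal B}(G(x^0))\le-1/M$ is given. The set $\Omega_0:=\{x:\psi(x)\le\psi(x^0),\ G(x)\in\mathcal K\}$ has diameter at most $M$, and $\psi\ge\psi(x^0)-M$ on $\Omega_0$.

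(iv) On $\Omega_1:=\Omega_0+B(0,1)$, the norms of $\nabla f$, $DG$ and all subgradients of $P_1$ and $P_2$ are at most $M$.

(v) If $x\in\Omega_0$, $u\in\mathcal B$ and $-\langle u,G(x)\rangle\le1/M$, then $\|DG(x)^*u\|\ge1/M$.

Every problem satisfying [15, Assumptions 1.1 and 2.4] satisfies Assumption 1.1 for some $M$. Item (v) is the quantitative form of Robinson's constraint qualification given by [15, Lemma 2.9].

The smoothing moving balls approximation method (*s*MBA) of [15] is a feasible method for (1.1) that uses $DG$ only through one product $DG(x)^*u$ per iteration. Its guarantees involve three tolerances (see Definition 2.1). It finds an $(\epsilon,\epsilon,\epsilon^{3/2})$-KKT point in $O(\epsilon^{-3})$ iterations and an $(\epsilon,\epsilon^2,\epsilon^2)$-KKT point in $O(\epsilon^{-4})$ iterations. Later, Xu, Pong and Zhang [16] obtained $O(\epsilon^{-3})$ with the third tolerance reduced to $\epsilon^2$, for a related model and a KKT notion that permits slight infeasibility. For smooth objectives and convex constraints, accelerated penalty methods reach $O(\epsilon^{-5/2})$ up to logarithmic factors [9].

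The closest lower bounds that we know have no concave term. Liu, Lin and Xu [11] proved bounds of order $\epsilon^{-2}$ times a condition number for affinely constrained composite problems. For game stationarity in smooth nonconvex-concave minimax problems, $\Omega(\epsilon^{-5/2})$ was proved by Pan, Zheng and Li [12] for deterministic methods, and by Zhang, Xu and So [17] for projected zero-respecting methods. Worst-case examples for DC problems, such as that in [6], concern one particular algorithm. How much of the gap between the exponents $5/2$ and $3$ is inherent in (1.1)?

We show that exactly half of it is. Consider positive tolerances with
$$\epsilon_1^2\le\epsilon_2\le1,\qquad\epsilon_1^3\le\epsilon_3\le\epsilon_1.\tag{1.2}$$
For fixed and sufficiently large $M$, and with $DG$ accessed through products with vectors, the worst-case complexity over all dimensions is of order
$$\mathcal N(\epsilon_1,\epsilon_2,\epsilon_3):=\max\big\{\epsilon_1^{-3/2}(\epsilon_2\epsilon_3)^{-1/2},\ (\epsilon_1\epsilon_3)^{-1}\big\}.\tag{1.3}$$
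The optimal exponents for the two targets of [15] are therefore $11/4$ and $7/2$. The exponent $11/4$ comes from an interaction between $P_1$, $P_2$ and the constraint: if $P_1=0$, or $P_2=0$, or $G$ is known explicitly, then $O(\epsilon^{-5/2})$ calls suffice.

Our lower bound starts from known ideas. These are the nonconvex chains of [3], their concealment by random rotations [3, 14], and the lengthening of each link by a path [8, 11, 12, 13, 17]. Two new difficulties arise.

- The usual DC splitting of a chain with curvature $\epsilon_1/\epsilon_3$ has components with Lipschitz constants of order $\sqrt{\epsilon_1/\epsilon_3}$, which violates Assumption 1.1. We therefore cut the chain into groups, and let a second, coarser chain switch on one group at a time. Smooth switches were used for a different purpose in [1].
- The tolerance $\epsilon_2$ may be large enough to disconnect any single path. We therefore use a coupling that pushes each link forward however far its two ends have separated.

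The matching algorithm accelerates smoothed proximal subproblems, as in [5, 9], and uses a smoothed exact penalty, as in [16]. We shift the penalty into the interior of the feasible set and prove that the momentum never carries a query point out of that set.

Section 2 contains the oracle model and some preliminary facts. The lower bound is proved in section 3 and the upper bound in section 4. Section 5 discusses the limits of these results.

## 2. Notation and preliminaries

### 2.1. Notation

We write $[k]:=\{1,\dots,k\}$ and $s_+:=\max\{s,0\}$. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$. A map is *$L$-smooth* if its derivative is $L$-Lipschitz in the operator norm.

A cone is *solid* if its interior is nonempty. A compact base of the polar cone $\mathcal K^\circ$ is a compact convex set $\mathcal B\not\ni0$ that generates $\mathcal K^\circ$, and $\sigma_{\mathcal B}(y):=\max_{u\in\mathcal B}\langle u,y\rangle$. We have $y\in\operatorname{int}\mathcal K$ if and only if $\sigma_{\mathcal B}(y)<0$ [15, Lemma 2.1].

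Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $M$. Throughout,
$$\rho:=\epsilon_1/\epsilon_3,\qquad\eta:=\min\{\epsilon_2,1/\rho\},\qquad\text{so that}\quad\mathcal N(\epsilon_1,\epsilon_2,\epsilon_3)=\epsilon_1^{-2}\sqrt{\rho/\eta}.\tag{2.1}$$
Auxiliary symbols introduced in sections 3 and 4 are local to those sections.

### 2.2. Optimality condition and oracle model

**Definition 2.1** ([15, Definition 2.8]). A feasible $x$ is an *$(\epsilon_1,\epsilon_2,\epsilon_3)$-KKT point* of (1.1) if some feasible $z$ and some $v\in\mathcal K^\circ$ satisfy
$$\operatorname{dist}\big(0,\nabla f(x)+\partial P_1(x)-\partial P_2(z)+DG(x)^*v\big)\le\epsilon_1,\quad-\langle v,G(x)\rangle\le\epsilon_2,\quad\|x-z\|\le\epsilon_3.$$

**Definition 2.2.** An *oracle call* at $(x,d,v)\in\mathbb X\times\mathbb X\times\mathbb Y$ returns
$$f(x),\quad\nabla f(x),\quad P_2(x),\quad\text{an element of }\partial P_2(x),\quad G(x),\quad DG(x)d,\quad DG(x)^*v.$$
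An *algorithm* knows the spaces, the tolerances, $M$, $x^0$, $\mathcal K$, $\mathcal B$, $\{h_\mu\}$ and the whole function $P_1$. Its queries and its output are measurable functions of a random seed and the earlier answers.

Thus proximal steps for $P_1$ and projections onto $\mathcal K$ are free. Queries may be infeasible, and the algorithm need not produce $z$ or $v$. An iteration of *s*MBA uses a bounded number of calls, by [15, Lemma 3.2].

### 2.3. The smoothed constraint

Suppose that Assumption 1.1 holds, let $0<\mu\le1$, and put $g:=h_\mu\circ G$. All gradients of $h_\mu$ lie in $\mathcal B$ [15, Proposition 2.3 and (2.1)]. The chain rule then shows that
$$g\text{ is }M^2\text{-Lipschitz and }(3M^3/\mu)\text{-smooth on convex subsets of }\Omega_1.\tag{2.2}$$
The convexity of $h_\mu$, the smoothness of $G$ and the bound $h_\mu(0)\le M\mu$ give, for all $x,y\in\mathbb X$,
$$g(x)\ge g(y)+\langle\nabla g(y),x-y\rangle-\tfrac{M^2}2\|x-y\|^2,\tag{2.3}$$
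$$-\langle\nabla h_\mu(G(x)),G(x)\rangle\le M\mu-g(x).\tag{2.4}$$

### 2.4. Random orthogonal matrices

If $e$ is uniform on the unit sphere of a subspace of dimension at least $d$, then every fixed subspace $V$ satisfies
$$\mathbb E\|\Pi_Ve\|^2\le\dim V/d.\tag{2.5}$$
The next fact is standard; see [4] for a use of such conditioning in query lower bounds.

**Fact 2.3.** *Let $U$ be a Haar distributed orthogonal matrix, independent of a $\sigma$-field $\mathcal G$. Suppose that products $Uw$ and $U^\top w$ are computed in turn, each chosen as a function of $\mathcal G$ and the earlier results. Define the* explored subspace *$V$ as the span of the arguments of the products with $U$ and the results of the products with $U^\top$. Given $\mathcal G$ and the results so far, $U|_V$ is determined, and $U|_{V^\perp}$ is a uniformly distributed isometry onto $(UV)^\perp$.*

*Proof.* By invariance, a uniform isometry between two subspaces sends a fixed unit vector to a uniform unit vector. Given that image, its restriction to the orthogonal complement is again uniform. The same holds for its inverse. Apply this inductively to the unexplored component of each argument. ∎

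## 3. A lower complexity bound

In this section $T,W,N,n$ are positive integers with $W$ even, $N^2\le T$ and $n\ge TW$. The hard instance has $T$ groups of $W$ links, and passing a link will take $N$ calls. A constant is *absolute* if it depends neither on these integers, nor on the tolerances, nor on the vectors and matrices chosen below.

### 3.1. Construction

An instance is specified by an orthonormal family $\{q_j\}_{j\in[T]}$ in $\mathbb R^n$, an orthonormal family $\{e_{jk}\}_{j\in[T],k\in[W]}$ in $\mathbb R^n$, and orthogonal $n\times n$ matrices $U_1,\dots,U_{N-1}$.

Put $\ell:=3N-2$. Let $Q_1,\dots,Q_{\ell-1}$ be the list consisting of $N-1$ identity matrices, then $U_1,\dots,U_{N-1}$, then $N-1$ identity matrices. Define
$$A:(\mathbb R^n)^\ell\to(\mathbb R^n)^{\ell-1},\qquad(Au)_i:=u_{i+1}-Q_iu_i,$$
with $A=0$ if $N=1$. Write $\Pi:=\Pi_{\ker A}$ and $u^\perp:=u-\Pi u$. Then
$$\|A\|\le2,\qquad\|u^\perp\|\le(\ell-1)\|Au\|.\tag{3.1}$$
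For the second inequality, compare $u$ with the element of $\ker A$ having the same first block. Each of the other $\ell-1$ blocks differs by at most $\sqrt{\ell-1}\,\|Au\|$.

Let $c_{jk}$ be the element of $\ker A$ with first block $e_{jk}/\sqrt N$. Let $\alpha_{jk}$ (resp., $\beta_{jk}$) be obtained from $c_{jk}$ by setting all but its first (resp., last) $N$ blocks to zero. Each of the families $\{\alpha_{jk}\}$ and $\{\beta_{jk}\}$ is orthonormal, the $c_{jk}$ are mutually orthogonal, and
$$\|c_{jk}\|^2=\ell/N\le3,\qquad\Pi\alpha_{jk}=\Pi\beta_{jk}=c_{jk}/\|c_{jk}\|^2.\tag{3.2}$$

Next, let $\omega(s):=\frac12(|s|-1)_+^2$. Fix nondecreasing $C^2$ functions $\phi,\chi,\nu:\mathbb R\to[0,\infty)$ with compactly supported derivatives, such that

- $\phi=0$ on $(-\infty,\frac12]$ and $\phi=1$ on $[1,\infty)$;
- $\chi'\le1$ everywhere and $\chi'=1$ on $[-1,1]$;
- $\nu=0$ on $(-\infty,\frac12]$ and $\nu'\ge1$ on $[1,2]$.

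For $(y,u)\in\mathbb R^n\times(\mathbb R^n)^\ell$, define the coordinates
$$s_j:=\langle q_j,y\rangle,\qquad a_{jk}:=\sqrt W\langle\alpha_{jk},u\rangle,\qquad b_{jk}:=\sqrt W\langle\beta_{jk},u\rangle,\qquad b_{j0}:=1.$$
Put $m_j:=\frac1W\sum_{k=1}^W\phi(b_{jk})$. The $j$th group is the function
$$H_j(y,u):=\frac1W\sum_{k=1}^W\Big[a_{jk}-\big(1-\phi(b_{j,k-1})\big)\chi(a_{jk})-\omega(b_{jk})\Big]+2\chi(s_j)\phi(m_j).\tag{3.3}$$
By (3.2), we have
$$\sqrt W\,\langle\nabla_uH_j,c_{jk}\rangle=\pi_{jk}-\omega'(b_{jk}),\tag{3.4}$$
where
$$\pi_{jk}:=1-\big(1-\phi(b_{j,k-1})\big)\chi'(a_{jk})+\phi'(b_{jk})\big[\chi(a_{j,k+1})+2\chi(s_j)\phi'(m_j)\big],$$
and the term $\chi(a_{j,k+1})$ is omitted for $k=W$. Hence, for an absolute constant $C_0$,
$$0\le\pi_{jk}\le C_0,\qquad\text{and}\qquad\pi_{jk}\ge1\ \text{ whenever }b_{j,k-1}\ge1.\tag{3.5}$$
It is essential that the last inequality holds for every value of $a_{jk}$.

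To switch the groups on and off, let $R:=4C_0+14$ and consider the closed convex sets
$$Z_j:=\{(y,u):\ s_i\ge2\text{ for all }i<j,\ \ s_j\le1,\ \ \|u\|\le R\}.$$
Any two of them are at distance at least $1$. The squared distance to $Z_j$ is
$$d_j=\sum_{i<j}(2-s_i)_+^2+(s_j-1)_+^2+(\|u\|-R)_+^2.$$
Define
$$\theta_j:=1-\phi(16d_j),\qquad\Gamma:=\sum_{j=1}^T\theta_jH_j.$$
Thus $\theta_j=1$ near $Z_j$, and $\theta_j=0$ at distance $1/4$ or more from $Z_j$.

**Lemma 3.1** (Uniform smoothness). *There is an absolute $C_1\ge1$ such that $\Gamma$ is $C_1$-smooth, $|\Gamma|\le C_1$ and $\|\nabla\Gamma\|\le C_1$. Moreover, there is an absolute $C_2\ge1$ such that, for every $D\ge1$, the function*
$$\Phi(y,u):=\zeta(y)\Big[\Gamma(y,u)+(C_1+3)\sum_{j=1}^T\nu(s_j)\Big],\qquad\zeta(y):=1-\phi\Big(\frac{\|y\|^2}{2D^2T}\Big),\tag{3.6}$$
*is $C_2$-smooth and satisfies $|\Phi|\le C_2T$, $\|\nabla_y\Phi\|\le C_2\sqrt T$ and $\|\nabla_u\Phi\|\le C_2$.*

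*Proof.* Below, $C$ denotes varying absolute constants. On $\{\|u\|\le R+1\}$, the vectors $a=(a_{jk})_{k\in[W]}$ and $b=(b_{jk})_{k\in[W]}$ have norm at most $(R+1)\sqrt W$. As functions of $(a,b)$, the sum in (3.3) and the sum $Wm_j$ are therefore bounded by $CW$, with gradients bounded by $C\sqrt W$. They are $C$-smooth, since each variable occurs in at most two summands.

The linear map $u\mapsto(a,b)$ has norm at most $\sqrt{2W}$. Consequently $H_j$, its gradient and the Lipschitz modulus of its gradient are bounded by $C$ on $\{\|u\|\le R+1\}$.

The same bounds hold for $\theta_j$ on the convex set $\{d_j<1\}$, because $d_j$ is $2$-smooth and $\|\nabla d_j\|=2\sqrt{d_j}$. The supports of the $\theta_j$ are at mutual distance at least $1/2$. Hence the asserted bounds for $\Gamma$ hold near every point, and so they hold globally.

The bracket in (3.6) is bounded by $CT$, has gradient bounded by $C\sqrt T$, and is $C$-smooth. For $D\ge1$, the function $\zeta$ takes values in $[0,1]$, has gradient bounded by $C/\sqrt T$, and is $(C/T)$-smooth. The product rule and the identity $\nabla_u\Phi=\zeta\nabla_u\Gamma$ finish the proof. ∎

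From now on, we fix the absolute constants
$$D:=C_2+1,\qquad S:=12+48C_2,\qquad\Lambda_0:=3SD+2,$$
and the scales $r_y:=S/\sqrt T$, $r_u:=SN/T$ and $\gamma:=S^2/T$. Note that
$$r_u\le r_y\le S,\qquad r_y/\gamma=\sqrt T/S,\qquad r_u/\gamma=N/S.\tag{3.7}$$
Let $E(u):=\frac12\|u\|^2-\frac12(\|u\|-R-1)_+^2$. This Huber function is convex, $1$-smooth and $(R+1)$-Lipschitz.

The variable of the hard instance is $x=(\hat y,\hat u,t)\in\mathbb R^n\times(\mathbb R^n)^\ell\times\mathbb R$. We always write $y:=\hat y/r_y$ and $u:=\hat u/r_u$. The instance is
$$\begin{aligned}
f(x)&:=\tfrac{1+C_2}2\|\hat y\|^2+\Lambda_0t,\\
P_1(x)&:=\gamma\big[C_2E(u)+2DN(\|u\|-R)_+\big],\\
P_2(x)&:=\gamma\big[\tfrac{C_2}2\|y\|^2+C_2E(u)+\Phi(y,u)\big],\\
G(x)&:=(A\hat u,t),\qquad\mathcal K:=\{(w,t):\|w\|\le t\},\qquad x^0:=(0,0,1).
\end{aligned}\tag{3.8}$$
We take $\mathcal B:=\{(w,-1):\|w\|\le1\}$ and $h_\mu(w,t):=\sqrt{\|w\|^2+\mu^2}-t+\mu$. Only $P_2$ and $G$ depend on the chosen vectors and matrices.

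**Proposition 3.2.** *The instance (3.8) satisfies Assumption 1.1 with an absolute constant $M=M_0$. It also satisfies [15, Assumptions 1.1 and 2.4].*

*Proof.* Clearly $P_1$ is convex. On $\{\|u\|<R+1\}$ we have $P_2/\gamma=\frac{C_2}2\|(y,u)\|^2+\Phi$, which is convex by Lemma 3.1. On $\{\|u\|>R+\frac14\}$, the function $\Phi$ is a $C_2$-smooth function of $y$ alone, so $P_2$ is locally convex there too. Hence $P_2$ is convex.

We have $\sigma_{\mathcal B}(w,t)=\|w\|-t$. The function $h_\mu$ is convex and $(1/\mu)$-smooth, lies between $\sigma_{\mathcal B}$ and $\sigma_{\mathcal B}+2\mu$, and increases in $\mu$ at rate at least $1$. This gives item (i) and [15, Assumption 2.4].

The map $G$ is linear with norm at most $2$, so (ii) holds. The last component of $DG(x)^*(w,-1)$ is $-1$, so (v) holds. Robinson's condition holds because $DG(x)(0,0,1)\in\operatorname{int}\mathcal K$.

Next, $\sigma_{\mathcal B}(G(x^0))=-1$ and
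$$\psi(x)=\tfrac12\|\hat y\|^2+\Lambda_0t+2DS(\|\hat u\|-r_uR)_+-\gamma\Phi(y,u),\qquad|\gamma\Phi|\le S^2C_2.$$
Feasible points have $t\ge0$, and $r_u\le S$. So the initial gap and the norms of all points of $\Omega_0$ are bounded by absolute constants, which is (iii).

Finally, by (3.7) and Lemma 3.1, the function $P_1$ is $S(C_2(R+1)+2D)$-Lipschitz, and
$$\|\nabla_{\hat y}P_2\|\le C_2(\|\hat y\|+S),\qquad\|\nabla_{\hat u}P_2\|\le SC_2(R+2).$$
Since also $\|\nabla f\|\le D\|\hat y\|+\Lambda_0$, item (iv) follows. ∎

### 3.2. Location of approximate KKT points

We now show that an approximate KKT point must have passed all $T$ groups.

**Lemma 3.3.** *Let $(y,u)$ and $\lambda\ge0$ be such that $\lambda=0$ if $\|u\|<R$, and $\lambda\|u\|\ge2D$ if $\|u\|>R$. Suppose that*
$$\|y-\nabla_y\Phi(y,u)\|\le\tfrac12,\qquad\|\Pi(\lambda u-\nabla_u\Phi(y,u))\|\le\tfrac1{6\sqrt W},\qquad\|u^\perp\|\le1.\tag{3.9}$$
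*Then $\|y\|<D\sqrt T$, and $s_j\ge2$ for all $j\in[T]$.*

*Proof.* Lemma 3.1 gives $\|y\|\le C_2\sqrt T+\frac12<D\sqrt T$, so $\zeta=1$ near $y$. If $\|u\|>R$, then $\|\Pi u\|\ge\|u\|/2$. This yields $\lambda\|\Pi u\|\ge C_2+1$, contradicting (3.9). Thus $\|u\|\le R$.

Suppose that $s_j<2$ for some $j$, and take the least such $j$. If $s_j\ge1$, then
$$\langle q_j,y-\nabla_y\Phi\rangle\le2+C_1-(C_1+3)=-1,$$
contradicting (3.9). Hence $s_j<1$. It follows that $(y,u)\in Z_j$, and $\Gamma=H_j$ near $(y,u)$.

We claim that
$$\lambda\|u\|\le\tfrac1{3\sqrt W}.\tag{3.10}$$
We may assume $\lambda>0$, so that $\|u\|=R$. Decompose $u=u'+u''+u^\perp$, where $u'=\sum_{k}\xi_kc_{jk}$, and $u''\in\ker A$ is orthogonal to $c_{j1},\dots,c_{jW}$. By (3.2), $u''$ is orthogonal to $\alpha_{jk}$ and $\beta_{jk}$ for all $k$, and hence to $\nabla_uH_j$. So (3.9) gives
$$\lambda\|u''\|\le\tfrac1{6\sqrt W}.$$
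Also, $b_{jk}/\sqrt W=\xi_k+\langle\beta_{jk},u^\perp\rangle$. Therefore
$$\|\xi\|\overset{\rm(a)}\ge\langle\lambda u-\nabla_uH_j,u'\rangle\overset{\rm(b)}\ge\frac1{\sqrt W}\sum_{k=1}^W\xi_k\big(\omega'(b_{jk})-\pi_{jk}\big)\overset{\rm(c)}\ge\|\xi\|^2-(C_0+2)\|\xi\|.$$
Here (a) uses (3.9) and $\|u'\|\le\sqrt3\|\xi\|$, and (b) uses (3.4) and $\langle u,u'\rangle\ge0$. Step (c) uses $|\omega'(b)-b|\le1$, (3.5), and Bessel's inequality with $\|u^\perp\|\le1$.

It follows that $\|\xi\|\le C_0+3$ and $\|u'\|\le2C_0+6$. Thus $\|u''\|\ge R-2C_0-7=R/2$, which proves (3.10).

By (3.9) and (3.10), we have $\|\Pi\nabla_uH_j\|\le1/(2\sqrt W)$. Then (3.2) and (3.4) give
$$|\pi_{jk}-\omega'(b_{jk})|\le\sqrt3/2<1\qquad\forall k\in[W].$$
If $b_{j,k-1}\ge1$, then $\pi_{jk}\ge1$, so $\omega'(b_{jk})>0$ and $b_{jk}>1$. Since $b_{j0}=1$, induction shows that $b_{jk}>1$ for all $k\in[W]$. Thus $m_j=1$, and
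$$\langle q_j,y-\nabla_y\Phi\rangle\le s_j-2\chi'(s_j)\le-1,$$
as one checks separately for $s_j\le-1$ and $|s_j|<1$. This contradicts (3.9). ∎

**Proposition 3.4.** *Suppose that*
$$\epsilon_1\sqrt T\le1,\qquad\epsilon_1N\sqrt W\le2,\qquad\epsilon_3T\sqrt W\le4N,\qquad\text{and}\quad\epsilon_2T\le1\text{ if }N\ge2.\tag{3.11}$$
*Then every $(\epsilon_1,\epsilon_2,\epsilon_3)$-KKT point $x$ of (3.8) satisfies $\|y\|<D\sqrt T$ and $s_T\ge2$.*

*Proof.* Let $z$ and $v=(w,-w_0)$ be as in Definition 2.1, and choose a subgradient of $P_1$ attaining the distance there. In the variable $u$, it has the form $\gamma(C_2\nabla E(u)+\lambda u)$, with $\lambda$ as required in Lemma 3.3.

In the variables $(y,u)$, the function $P_2/\gamma$ is $2C_2$-smooth, and the distance between $x$ and $z$ is at most $\epsilon_3/r_u$. Replace $\nabla P_2(z)$ by $\nabla P_2(x)$ in the KKT residual, and multiply its first two components by $r_y/\gamma$ and $r_u/\gamma$, respectively. By (3.7) and (3.11), we obtain
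$$\begin{aligned}
\|y-\nabla_y\Phi\|&\le\frac{\epsilon_1\sqrt T}S+\frac{2C_2\epsilon_3T}{SN}\le\frac16,\\
\Big\|\lambda u-\nabla_u\Phi+\frac NSA^*w\Big\|&\le\frac{\epsilon_1N}S+\frac{2C_2\epsilon_3T}{SN}\le\frac{2+8C_2}{S\sqrt W}=\frac1{6\sqrt W}.
\end{aligned}\tag{3.12}$$
Since $\Pi A^*=0$, the first two conditions in (3.9) hold. The third is trivial if $N=1$.

Let $N\ge2$. Take the inner product of the second vector in (3.12) with $u^\perp$. Using $\lambda\langle u,u^\perp\rangle\ge0$ and (3.1), we get
$$\tfrac NS\langle w,Au\rangle\le(C_2+1)\|u^\perp\|\le3ND\|Au\|.$$
Hence $\langle w,A\hat u\rangle\le3SD\|A\hat u\|$. The last component of the KKT residual gives $w_0\ge\Lambda_0-1$, and feasibility gives $t\ge\|A\hat u\|$. Therefore
$$\epsilon_2\ge w_0t-\langle w,A\hat u\rangle\ge\|A\hat u\|.$$
It follows that $\|u^\perp\|\le3N\epsilon_2/r_u=3T\epsilon_2/S\le1$. Lemma 3.3 now applies. ∎

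### 3.3. Complexity analysis

Order $[T]\times[W]$ lexicographically, and call each pair $(j,k)\in[T]\times[W/2]$ a *phase*. The following vectors and their coordinates are *hidden* in phase $(j,k)$:
$$q_i,\ s_i\quad(i\ge j);\qquad\alpha_l,\ a_l\quad(l>(j,k));\qquad\beta_l,\ b_l\quad(l\ge(j,k)).$$
Let $\Phi^{jk}$ be given by the formula for $\Phi$, with every hidden coordinate replaced by $0$. The norms $\|y\|$ and $\|u\|$ in that formula are left unchanged.

Put $\kappa:=1/(4D\sqrt T+4R\sqrt W)$. We call $(y,u)$, and the corresponding $x$, *blind* in a phase if $|\langle q_i,y\rangle|\le\kappa\|y\|$ for each hidden $q_i$, and $|\langle h,u\rangle|\le\kappa\|u\|$ for each other hidden vector $h$.

**Lemma 3.5.** *If $(y,u)$ is blind in phase $(j,k)$, then $\Phi=\Phi^{jk}$ near $(y,u)$.*

*Proof.* If $\|y\|>D\sqrt{2T}$, both functions vanish nearby. Otherwise $|s_i|<1/2$ nearby for all $i\ge j$. In both functions, we then have $\nu(s_i)=0$ for $i\ge j$ and $\theta_i=0$ for $i>j$, while $\theta_j$ does not involve $s_j$. Terms with $i<j$ contain no hidden coordinate. It remains to consider $\theta_jH_j$.

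If $\|u\|>R+1/4$, then $\theta_j=0$ nearby. Otherwise all hidden $a_l$ and $b_l$ are less than $1/2$ in absolute value nearby. Then $\phi(b_{ji})=\omega(b_{ji})=0$ for $i\ge k$, and the summands of (3.3) with index greater than $k$ equal $-\chi(0)$. Moreover, $m_j\le(k-1)/W<1/2$, so $\phi(m_j)=0$. Thus $H_j$ is unchanged when the hidden coordinates are set to zero. ∎

Now draw the families $\{q_j\}$ and $\{e_{jk}\}$ and the matrices $U_i$ independently and uniformly. Fix an algorithm that makes $K:=NTW/2$ calls, and assign its calls to the phases in order, $N$ calls to each. In the *modified run*, the calls of phase $(j,k)$ are answered from (3.8) with $\Phi^{jk}$ in place of $\Phi$.

The answers concerning $G$ are not modified, and they reveal information about all the $U_i$. The next lemma shows that this information does not let the algorithm cross a path early.

**Lemma 3.6.** *Let $m:=3K+TW$ and $n>m$. With probability at least $1-2Nm^3/(\kappa^2(n-m))$, every query point of the modified run is blind in its phase.*

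*Proof.* Fix a call in phase $(j,k)$ and a vector hidden in that phase. We show that its squared inner product with $y/\|y\|$ or $u/\|u\|$, as appropriate, has expectation at most $2Nm/(n-m)$. Here $0/0:=0$. There are at most $3TWK\le m^2$ such pairs, so the lemma then follows from Markov's inequality and a union bound.

*Vectors other than $\beta_{jk}$.* The query is a function of the seed, the matrices $U_i$, the $q_i$ with $i<j$, and the $e_l$ with $l\le(j,k)$. Given these, each remaining $q_i$ or $e_l$ is uniform on the unit sphere of a subspace of dimension at least $n-m$. Each of $\langle\alpha_l,u\rangle$ and $\langle\beta_l,u\rangle$ has the form $\langle e_l,\bar u\rangle$, where $\bar u$ is determined by the conditioning and $\|\bar u\|\le\|u\|$. So (2.5) gives the bound $1/(n-m)$.

*The vector $\beta_{jk}$.* The modified run can be carried out while accessing the $U_i$ only through products. Each call needs two products with each $U_i$ and one with each $U_i^\top$, and their arguments are blocks of the query. In addition, before each phase we compute $U_{N-1}\cdots U_1e_l$ for those $\beta_l$ that cease to be hidden. Each matrix takes part in at most $m$ products in total.

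For $0\le r\le N-1$, put $e^r:=U_r\cdots U_1e_{jk}$. Let $\mathcal F_0$ be generated by the seed, all the $q_i$, the $e_l$ with $l<(j,k)$, and all products computed before the first call of the phase. For $r\ge1$, let $\mathcal F_r$ be generated by $\mathcal F_0$, the vector $e^0=e_{jk}$, and the products in the first $r$ calls of the phase. The $(r+1)$st query of the phase is $\mathcal F_r$-measurable. We claim that
$$\mathbb E\|\Pi_Ve^r\|^2\le\frac{(2r+1)m}{n-m}\quad\text{for every }\mathcal F_r\text{-measurable subspace }V\text{ with }\dim V\le m.\tag{3.13}$$

Given $\mathcal F_0$, the vector $e^0$ is uniform on the unit sphere of the orthogonal complement of the earlier $e_l$. So (2.5) gives the case $r=0$.

Assume (3.13) for some $r<N-1$. Put $U:=U_{r+1}$, and let $\mathcal G$ be generated by the seed and all random data other than $U$. Then $e^r$ is $\mathcal G$-measurable, and Fact 2.3 applies to $U$.

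In call $r+1$, perform the two products with $U$ before the product with $U^\top$. Let $V'$ and $V''$ be the explored subspaces just before and just after the latter product. The subspace $V'$ is $\mathcal F_r$-measurable, because the products with $U$ add only their arguments to it.

By Fact 2.3, either $V''=V'$, or $V''$ is obtained by adding one direction that is uniform in $(V')^\perp$ given $\mathcal G$ and the earlier results. Hence
$$\mathbb E\|\Pi_{V''}e^r\|^2\le\frac{(2r+1)m+1}{n-m}.$$
Now condition on $\mathcal G$ and all products with $U$ and $U^\top$ through call $r+1$. This determines every $\mathcal F_{r+1}$-measurable subspace $V$. In the decomposition
$$e^{r+1}=U\Pi_{V''}e^r+U(e^r-\Pi_{V''}e^r),$$
the first term is also determined. By Fact 2.3, the second is uniform on a centered sphere of radius at most $1$ in a subspace of dimension at least $n-m$. The cross term therefore has mean zero. If $\dim V\le m$, we obtain
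$$\mathbb E\|\Pi_Ve^{r+1}\|^2\le\mathbb E\|\Pi_{V''}e^r\|^2+\frac m{n-m}\le\frac{(2r+3)m}{n-m}.$$
This proves (3.13).

Finally, $\langle\beta_{jk},u\rangle=\langle e^{N-1},\bar u\rangle$, where $\bar u$ is $N^{-1/2}$ times the sum of the last $N$ blocks of $u$. We have $\|\bar u\|\le\|u\|$, and $\bar u$ is $\mathcal F_{N-1}$-measurable for every query of the phase. Applying (3.13) with $r=N-1$ and $V=\operatorname{span}\{\bar u\}$ completes the proof. ∎

**Theorem 3.7** (Lower complexity bound). *Let $M_0$ be the absolute constant in Proposition 3.2, and suppose that (1.2) holds. Consider any randomized algorithm that makes fewer than $\frac14\mathcal N(\epsilon_1,\epsilon_2,\epsilon_3)$ oracle calls. There is an instance satisfying Assumption 1.1 with $M=M_0$ on which its output is an $(\epsilon_1,\epsilon_2,\epsilon_3)$-KKT point with probability at most $1/10$. In this instance, $f$ is convex quadratic, $P_2$ is differentiable, $G$ is linear, $\mathcal K$ is a second-order cone, and the dimension is polynomial in $1/\epsilon_1$.*

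*Proof.* By (1.2) and (2.1), we have $\rho\ge1$ and $\epsilon_1^2\le\eta\le1/\rho$. Choose
$$T:=\lfloor1/\eta\rfloor,\qquad N:=\lfloor(\rho\eta)^{-1/2}\rfloor,\qquad W:=2\lceil\rho\eta/\epsilon_1^2\rceil.$$
Then $1\le N^2\le T$ and $W\le4\rho\eta/\epsilon_1^2$. The first two conditions in (3.11) follow at once. The third follows from
$$\epsilon_3T\sqrt W\le2(\rho\eta)^{-1/2}\le4N.$$
If $N\ge2$, then $\eta=\epsilon_2$, which gives the fourth. Moreover,
$$K=\tfrac12NTW\ge\tfrac14\epsilon_1^{-2}\sqrt{\rho/\eta}=\tfrac14\mathcal N(\epsilon_1,\epsilon_2,\epsilon_3).$$

Take $n:=m+\lceil20Nm^3/\kappa^2\rceil$. Pad the algorithm to $K$ calls, with its output as the last query point. By Lemma 3.6, with probability at least $9/10$, all query points of the modified run are blind. On this event, Lemma 3.5 and induction on the calls show that the true run coincides with the modified run.

The output is then blind. Since $q_T$ is hidden in every phase, a blind point with $\|y\|<D\sqrt T$ has $|s_T|\le1/4$. By Proposition 3.4, the output is not an $(\epsilon_1,\epsilon_2,\epsilon_3)$-KKT point. Averaging over the random data gives a fixed instance with the stated property. ∎

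## 4. A feasible method attaining the lower bound

### 4.1. Algorithm

In this section, Assumption 1.1 holds, $0<\epsilon_3\le\epsilon_1\le1$ and $0<\epsilon_2\le1$. With $\rho$ and $\eta$ as in (2.1), set
$$\mu:=\frac\eta{64M^3},\quad\Lambda:=16M^2,\quad\tau:=16M^4\rho,\quad L:=\frac{256M^6}\mu,\quad\delta:=\min\Big\{\frac{\epsilon_1^2}{576\tau},\frac1{4M^4L}\Big\},$$
$$\vartheta:=\sqrt{\tau/L}\le\tfrac1{32},\qquad J:=\lceil2/\vartheta\rceil,\qquad J':=2+\lceil(2/\vartheta)\log(2/\vartheta^2)\rceil.$$
Let $p$ be the convex function that vanishes on $(-\infty,-3\mu]$ and has derivative
$$p'(s)=\Lambda\min\{1,(3+s/\mu)_+\}.$$
Put $g:=h_\mu\circ G$ and $\Psi:=\psi+p\circ g$. For a center $z$ and $\xi\in\partial P_2(z)$, define
$$F(x):=f(z)-P_2(z)+\langle\nabla f(z)-\xi,x-z\rangle+p(g(x))+\tau\|x-z\|^2,\qquad\varphi:=F+P_1.\tag{4.1}$$
Then $\psi\le\Psi\le\varphi$ and $\varphi(z)=\Psi(z)$.

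By (2.3) and $0\le p'\le\Lambda$, the function $F$ is strongly convex on $\mathbb X$ with modulus $2\tau-\Lambda M^2\ge\tau$. By (2.2), it is $L$-smooth on convex subsets of $\Omega_1$, because $3\Lambda M^3/\mu+\Lambda M^4/\mu+2\tau\le L$. We write $w_*$ and $\varphi^*$ for the minimizer and the minimum of $\varphi$.

> **Algorithm 1.** A restarted feasible method for (1.1) under Assumption 1.1.
>
> **Step 1.** Set $z=x^0$.
>
> **Step 2.** Take $\xi\in\partial P_2(z)$ and form $F$ and $\varphi$ as in (4.1). Set $w_{-1}=w_0=z$ and $t=0$.
>
> **Step 3.** Compute
> $$y_t=w_t+\tfrac{1-\vartheta}{1+\vartheta}(w_t-w_{t-1}),\qquad w_{t+1}=\operatorname{prox}_{P_1/L}\big(y_t-\nabla F(y_t)/L\big),$$
> and update $t\leftarrow t+1$.
>
> **Step 4.** If $t\le J$ and $\varphi(w_t)\le\varphi(z)-\delta$, set $z=w_t$ and go to Step 2. Otherwise, output $w_t$ if $t=J'$, and go to Step 3 if $t<J'$.

We call the steps that share a center an *epoch*. Each step needs a bounded number of oracle calls. The following lemma shows that a proximal gradient step repairs the loss of feasibility margin caused by a short extrapolation.

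**Lemma 4.1** (Preservation of feasibility). *Let $z,w\in\Omega_0$ with $g(w)\le-\mu$. Suppose that $\|y-w\|\le1/(M^2L)$ and $2\tau\|y-z\|\le1$. Then $g(y)<0$, and the point $w^+:=\operatorname{prox}_{P_1/L}(y-\nabla F(y)/L)$ satisfies $w^+\in B(w,1)$ and $g(w^+)\le-\mu$.*

*Proof.* Since $B(w,1)\subseteq\Omega_1$, (2.2) gives $g(y)\le g(w)+1/L<0$. For $\zeta\in\partial P_1(y)$, we have $y=\operatorname{prox}_{P_1/L}(y+\zeta/L)$. Nonexpansiveness therefore yields
$$\|w^+-y\|\le\|\nabla F(y)+\zeta\|/L\le(\Lambda M^2+4M)/L\le\mu/M^2.$$
Thus $w^+\in B(w,1)$. If $g(y)\le-2\mu$, then (2.2) gives $g(w^+)\le-\mu$.

Suppose now that $g(y)>-2\mu$, so that $p'(g(y))=\Lambda$. For $u:=\nabla h_\mu(G(y))\in\mathcal B$, (2.4) gives
$$-\langle u,G(w)\rangle\le M\mu+2\mu+M^2\|y-w\|\le4M\mu\le1/M.$$
By Assumption 1.1(v), we get
$$\beta:=\|\nabla g(y)\|\ge1/M-M^2\|y-w\|\ge1/(2M).$$
The optimality condition for $w^+$ reads $L(w^+-y)=-\Lambda\nabla g(y)-e$, where $\|e\|\le4M\le\Lambda\beta/2$. By (2.2),
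$$g(w^+)\le g(y)-\frac{\Lambda\beta^2}{2L}+\frac{3M^3}{2\mu}\cdot\frac{9\Lambda^2\beta^2}{4L^2}\le g(y)-\frac{\Lambda\beta^2}{4L}\le g(y)-\frac1L\le g(w)\le-\mu.\qquad∎$$

The next lemma combines the usual estimate for accelerated proximal gradient steps [2, section 10.7.7] with an energy inequality of the type used in [7]. We give the full argument, because $F$ is known to be $L$-smooth only near $\Omega_0$.

**Lemma 4.2** (Properties of an epoch). *In every epoch of Algorithm 1, the points generated satisfy $g(y_t)<0$, $w_t\in\Omega_0$, $g(w_t)\le-\mu$, and*
$$\varphi(w_t)+\tfrac L2\|w_t-w_{t-1}\|^2\le\varphi(z),\qquad\varphi(w_t)-\varphi^*\le2(1-\vartheta)^t(\varphi(z)-\varphi^*).\tag{4.2}$$
*If no restart occurs in the first $J$ steps, then*
$$\varphi(z)-\varphi^*<2\delta\qquad\text{and}\qquad\|w_t-z\|\le4\sqrt{\delta/\tau}\ \text{ for all }t.\tag{4.3}$$

*Proof.* We may assume that $g(z)\le-\mu$ and $\Psi(z)\le\psi(x^0)$. This holds for $z=x^0$, since $g(x^0)\le-1/M+M\mu\le-3\mu$. It passes to the next center by the conclusions for the current epoch and the inequality $\Psi\le\varphi$.

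We use induction on $t$, the case $t=0$ being clear. Suppose that the assertions hold for $w_0,\dots,w_t$, and that the epoch continues from $w_t$.

If $t\ge J$, the test in Step 4 failed at $w_J$. Since $2(1-\vartheta)^J\le\frac12$, we have
$$\varphi(z)-\varphi^*-\delta<\varphi(w_J)-\varphi^*\le\tfrac12(\varphi(z)-\varphi^*).$$
Hence $\varphi(z)-\varphi^*<2\delta$. By strong convexity, every point with $\varphi\le\varphi(z)$ is then within $2\sqrt{\delta/\tau}$ of $w_*$. This gives (4.3) for all iterates satisfying (4.2).

Whether or not $t\ge J$, we therefore have $\varphi(w_i)>\varphi(z)-2\delta$ for all $i\le t$. By (4.2),
$$\|w_i-w_{i-1}\|\le2\sqrt{\delta/L}\le1/(M^2L)\qquad\forall i\le t.$$
It follows that $\|y_t-z\|\le6\sqrt{\delta/\tau}$. For $t<J$, sum these step lengths and use $J\le3/\vartheta$; for $t\ge J$, use (4.3). Thus $2\tau\|y_t-z\|\le12\sqrt{\delta\tau}\le1$.

Lemma 4.1 now gives $g(y_t)<0$, $g(w_{t+1})\le-\mu$ and $y_t,w_{t+1}\in B(w_t,1)\subseteq\Omega_1$. The descent lemma for $F$ on this ball, the strong convexity of $F$, and the definition of $w_{t+1}$ yield
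$$\varphi(w_{t+1})+\tfrac L2\|x-w_{t+1}\|^2\le\varphi(x)+\tfrac{L-\tau}2\|x-y_t\|^2\qquad\forall x\in\mathbb X.\tag{4.4}$$
Taking $x=w_t$ proves the first inequality in (4.2) for $t+1$. In particular, $\psi(w_{t+1})\le\Psi(z)\le\psi(x^0)$, so $w_{t+1}\in\Omega_0$.

For the second inequality, put $\tilde w_t:=w_{t-1}+(w_t-w_{t-1})/\vartheta$ and take $x=(1-\vartheta)w_t+\vartheta w_*$. Then
$$x-w_{t+1}=\vartheta(w_*-\tilde w_{t+1}),\qquad x-y_t=\vartheta\Big(w_*-\frac{\vartheta w_t+\tilde w_t}{1+\vartheta}\Big).$$
By the convexity of $\|\cdot\|^2$ and the strong convexity of $\varphi$,
$$\begin{aligned}
\tfrac{L-\tau}2\|x-y_t\|^2&\le\tfrac{\tau(1-\vartheta)}2\big(\vartheta\|w_t-w_*\|^2+\|\tilde w_t-w_*\|^2\big),\\
\varphi(x)-\varphi^*&\le(1-\vartheta)(\varphi(w_t)-\varphi^*)-\tfrac{\tau\vartheta(1-\vartheta)}2\|w_t-w_*\|^2.
\end{aligned}$$
Hence (4.4) shows that $\mathcal E_t:=\varphi(w_t)-\varphi^*+\frac\tau2\|\tilde w_t-w_*\|^2$ satisfies $\mathcal E_{t+1}\le(1-\vartheta)\mathcal E_t$. The same holds at all earlier steps. Since $\mathcal E_0\le2(\varphi(z)-\varphi^*)$, the induction is complete. ∎

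### 4.2. Complexity analysis

**Theorem 4.3** (Upper complexity bound). *Suppose that Assumption 1.1 holds, $0<\epsilon_3\le\epsilon_1\le1$ and $\epsilon_1\epsilon_3\le\epsilon_2\le1$. Then Algorithm 1 outputs an $(\epsilon_1,\epsilon_2,\epsilon_3)$-KKT point after $O(\mathcal N(\epsilon_1,\epsilon_2,\epsilon_3))$ oracle calls, all at strictly feasible points. Only $O(1/(\epsilon_1\epsilon_3))$ of these calls use $f$ or $P_2$.*

*Proof.* Strict feasibility follows from Lemma 4.2, since $\sigma_{\mathcal B}\circ G\le g$. Each restart reduces $\Psi(z)$ by at least $\delta$, so there are at most $M/\delta$ restarts. We have
$$1/\delta=O(\rho/\epsilon_1^2+1/\eta)=O(1/(\epsilon_1\epsilon_3)),\qquad J=O((\rho\eta)^{-1/2}),\qquad J'=O(J/\eta).$$
The number of steps is thus at most $JM/\delta+J'=O(\epsilon_1^{-2}\sqrt{\rho/\eta})$. The functions $f$ and $P_2$ are used once per epoch.

In the last epoch, (4.3) holds. Put
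$$x:=w_{J'},\qquad y:=y_{J'-1},\qquad v:=p'(g(x))\nabla h_\mu(G(x))\in\mathcal K^\circ.$$
By (4.2), (4.3) and strong convexity, every $t\ge J'-2$ satisfies
$$\|w_t-w_*\|\le\sqrt{8\delta/\tau}\,e^{-\vartheta t/2}\le\tfrac{\vartheta^2}2\sqrt{8\delta/\tau}.$$
Hence $\|x-y\|\le2\vartheta^2\sqrt{8\delta/\tau}$. The optimality condition for the last proximal step gives
$$\operatorname{dist}(0,\nabla F(x)+\partial P_1(x))\le2L\|x-y\|\le12\sqrt{\delta\tau}\le\epsilon_1/2.\tag{4.5}$$
Moreover,
$$\nabla F(x)=\nabla f(z)-\xi+DG(x)^*v+2\tau(x-z),\qquad\|x-z\|\le4\sqrt{\delta/\tau}\le\frac{\epsilon_1}{6\tau}\le\epsilon_3.\tag{4.6}$$
The stationarity residual in Definition 2.1 is therefore at most $\epsilon_1/2+(2\tau+M)\|x-z\|\le\epsilon_1$.

Finally, if $v\ne0$, then $g(x)>-3\mu$, and (2.4) gives $-\langle v,G(x)\rangle\le\Lambda(M+3)\mu\le\eta\le\epsilon_2$. ∎

Condition (1.2) implies the conditions on the tolerances in Theorem 4.3. Combining that theorem with Theorem 3.7 gives the result announced in the introduction.

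**Corollary 4.4.** *Fix $M\ge M_0$ and suppose that (1.2) holds. The least number of oracle calls with which an algorithm can find an $(\epsilon_1,\epsilon_2,\epsilon_3)$-KKT point, with probability at least $1/2$ on every instance satisfying Assumption 1.1, is $\Theta(\mathcal N(\epsilon_1,\epsilon_2,\epsilon_3))$. In particular, for $\epsilon_1^2\le\epsilon_2\le1$, the complexity of finding an $(\epsilon_1,\epsilon_2,\epsilon_1\sqrt{\epsilon_2})$-KKT point is $\Theta(\epsilon_1^{-2}\epsilon_2^{-3/4})$.*

We close this section by showing that the third tolerance is costly only when both convex components are present.

**Proposition 4.5.** *Suppose that Assumption 1.1 holds with $P_1=0$ or $P_2=0$, and that $0<\epsilon_1^2\le\epsilon_2\le1$. Then an $(\epsilon_1,\epsilon_2,0)$-KKT point can be found with $O(\epsilon_1^{-2}\epsilon_2^{-1/2})$ oracle calls.*

*Proof.* Since we may halve both tolerances, it suffices to find an $(\epsilon_1,2\epsilon_2,0)$-KKT point. Run Algorithm 1 with $\epsilon_3=\epsilon_1$, and let $x,z,\xi,v$ be as in the last proof. If $P_2=0$, then $x$ is such a point.

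If $P_1=0$, we return $z$ instead. Put $d:=x-z$. Since $M\|v\|\le\Lambda M^2\le\tau$, relations (4.5) and (4.6) give
$$\|\nabla f(z)-\xi+DG(z)^*v\|\le\epsilon_1/2+3\tau\|d\|\le\epsilon_1.$$
Consequently,
$$\begin{aligned}
\langle v,G(x)-G(z)\rangle&\le\epsilon_1\|d\|-\langle\nabla f(z)-\xi,d\rangle+\tfrac\tau2\|d\|^2\\
&\overset{\rm(a)}\le\epsilon_1\|d\|+2\delta+p(g(x))+\tfrac{3\tau}2\|d\|^2\\
&\overset{\rm(b)}\le\frac{\epsilon_1^2}{6\tau}+26\delta+2\Lambda\mu\le\epsilon_2.
\end{aligned}$$
Here (a) uses $\varphi(z)-\varphi(x)<2\delta$ and $p\ge0$, and (b) uses (4.6) and $g(x)\le-\mu$. Thus $-\langle v,G(z)\rangle\le2\epsilon_2$. ∎

**Remark 4.6.** (i) The table lists some cases of Corollary 4.4.

| $(\epsilon_1,\epsilon_2,\epsilon_3)$ | Bound implied by [15] | Optimal complexity |
|---|---|---|
| $(\epsilon,\epsilon,\epsilon)$ | $O(\epsilon^{-3})$ | $\Theta(\epsilon^{-5/2})$ |
| $(\epsilon,\epsilon,\epsilon^{3/2})$ | $O(\epsilon^{-3})$ | $\Theta(\epsilon^{-11/4})$ |
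| $(\epsilon,\epsilon,\epsilon^2)$ | $O(\epsilon^{-4})$ | $\Theta(\epsilon^{-3})$ |
| $(\epsilon,\epsilon^2,\epsilon^2)$ | $O(\epsilon^{-4})$ | $\Theta(\epsilon^{-7/2})$ |

The third row has the tolerances used in [16]. The optimal order there agrees with the upper bound obtained in [16] for its own KKT notion.

(ii) In the second row, $O(\epsilon^{-5/2})$ calls suffice if $P_1=0$ or $P_2=0$, by Proposition 4.5. They also suffice if $G$ is known, by the last assertion of Theorem 4.3. Hence no construction lacking one of these three ingredients can give the exponent $11/4$.

## 5. Concluding remarks

We determined the dimension-free complexity of (1.1) in the Jacobian–vector product model for all tolerances satisfying (1.2). This range contains both targets highlighted in [15]. Three limitations remain.

**Smaller tolerances.** If $\epsilon_2<\epsilon_1^2$ or $\epsilon_3<\epsilon_1^3$, Theorem 3.7 still applies after the tolerances are increased to satisfy (1.2). We do not claim that the resulting bound is tight.

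**Other oracles and cones.** The lower bound does not count evaluations of the full Jacobian. With that stronger oracle and $\mathcal K=\mathbb R^m_-$, the method of [10] finds an $(\epsilon,\epsilon^2,\epsilon)$-KKT point in $O(\epsilon^{-2})$ outer iterations. Also, our instances use a second-order cone of growing dimension, so smaller bounds may hold for other specific cones or in fixed dimension.

**Knowledge of constants.** Algorithm 1 needs $M$ and the tolerances in advance, whereas *s*MBA uses a linesearch and a decreasing smoothing parameter. We do not know whether a method that queries only feasible points can attain (1.3) without this information.
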